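# How Much Does a Broader View Help? Domination Numbers and Decentralized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized differential privacy (DDP), each user of a network also sees the friend lists of his or her friends, and the users' public messages must jointly hide every edge. The existing DDP estimator of network assortativity adds one noise term per user, so its mean squared error (MSE) carries the same factor $n$ as in the local model. We show that this factor can be replaced by the fractional domination number $\gamma$ of the private network.

Fix $\varepsilon\le 1$ and an inverse-polynomial $\delta\le 1/(400n)$. We give interactive $(\varepsilon,\delta)$-DDP protocols with $O(\log^2 n)$ rounds that need no prior knowledge of the graph. On every graph they estimate the number of edges without bias and with MSE $\tilde O(\gamma)$. They estimate the assortativity sum $\sum_{uv\in E}d_ud_v$ without bias and with MSE $\tilde O(\Psi)$, where $\Psi$ is an explicit weighted domination number. Both bounds are optimal up to logarithmic factors around every graph: any protocol, with any number of rounds, has this much error on some graph at most $\sqrt\gamma$ edge changes away.

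For wider views, we show that for all $t$ and $\alpha>0$, views of some constant radius give edge counts with MSE $\tilde O(n^\alpha\gamma_t)$, where $\gamma_t$ is the fractional distance-$t$ domination number. Views of constant radius $h$ cannot beat $\gamma_{h-1}$, in the same local sense and up to logarithmic factors. On networks of bounded diameter, constant-radius views therefore come within a factor $n^\alpha$ of a trusted curator.

## 1 Introduction

The assortativity coefficient [16] measures whether well-connected people tend to befriend one another. It is computed from three moments of the degree sequence and from the sum
$$S=\sum_{uv\in E}d_ud_v,$$
which is the only ingredient that depends on how the degrees are wired together. All four quantities depend on private friendships.

A trusted curator can release such quantities under edge differential privacy by adding one noise term to each [5]. In the local model there is no curator, and each of the $n$ users sees only his or her own friend list. The MSE of a sum then grows by a factor of order $n$, and interaction does not remove it [2, 3, 4]. Sun et al. [17] observed that users often see more, typically the friend lists of their friends, and introduced DDP for this setting.

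Ma, Ouyang and Hu [15] studied assortativity in these models and concluded that a broader view improves accuracy. Their evidence is a comparison of particular algorithms, and their two-hop estimator of $S$ has MSE $\tilde O(nd_{\max}^4)$. Chen and Peng [4] have since reached the corresponding error $\tilde O(\sqrt n\,d_{\max}^2)$ with one-hop views and interaction, given a public degree bound. This leaves the underlying question open. What is a broader view worth, and on which networks?

Our answer starts from a simple observation. When a user publishes a noisy degree, each friend knows the true degree and therefore knows the noise. One friend can publish the total noise of many users, perturbed once, and the data collector can subtract it. A dominating set of such friends would cancel all the original noise. The difficulty is that the dominating set depends on the private graph, and that a single edge can add an arbitrarily large part of the graph to a user's view.

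Our contributions are as follows. The upper bounds need $\delta>0$ and polylogarithmically many rounds, and $\tilde O$ hides a polynomial in $\log(n/\delta)/\varepsilon$. The lower bounds need $\varepsilon\le1$ and $\delta\le 1/(400n)$.

- **One extra hop replaces $n$ by $\gamma$.** A sum of $\rho$-hop statistics with sensitivity $\Delta$ can be estimated from $(\rho+1)$-hop views with MSE $\tilde O(\Delta^2\gamma)$ (Theorem 4.4). A graph of minimum degree $d$ has $\gamma\le n/(d+1)$, and a union of $k$ ego networks has $\gamma\le k$.
- **Two hops suffice for assortativity.** We estimate $S$ without bias and with MSE $\tilde O(\Psi)$, where $\Psi\le(1+2d_{\max}^2)^2\gamma$ (Theorem 4.5). An error bound for the coefficient itself follows (Corollary 4.7).
- **The two-hop bounds for the edge count and for $S$ are optimal around every graph**, up to the hidden factors and against any number of rounds (Theorem 5.1).
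- **Wider views reach domination at larger distances.** For all $t$ and $\alpha>0$, a radius depending only on $t$, $\alpha$ and $\rho$ gives MSE $\tilde O(\Delta^2n^\alpha\gamma_t)$ (Theorem 4.6). For edge counts, Theorem 5.1 gives a lower bound at every radius.

Section 2 reviews related work and Section 3 fixes definitions. Section 4 presents the schemes and Section 5 the lower bounds. Section 6 discusses limitations and Section 7 concludes.

## 2 Related Work

### 2.1 Non-private assortativity and domination

Newman [16] introduced the assortativity coefficient, and Li et al. [13] studied $S$ as a structural measure in its own right. The domination number exceeds its fractional version by at most a logarithmic factor [14]. Distributed algorithms find small dominating sets by running the greedy algorithm in parallel with gradually increasing weights [12]. Our selection procedure follows this pattern.

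### 2.2 Private graph statistics

Subgraph counting from one-hop views is studied in [4, 6, 9, 11]. For connected $k$-node patterns and maximum degree $d$, Chen and Peng [4] prove that the optimal worst-case error is $\tilde\Theta(\sqrt n\,d^{k-2})$. They also use a second round to cancel first-round noise. There each user corrects his or her own reports, so $n$ noise terms remain. The DDP algorithms of [15, 17] likewise take a noisy report from every user.

The closest earlier work is that of Ghazi, Kumar, Manurangsi and Wang [7] on *trust graphs*. In their model the graph is public, and users send their data to trusted neighbors over private channels. They aggregate at a dominating set, achieve MSE proportional to the fractional domination number, and prove a lower bound in terms of the packing number, which can be smaller by a factor of order $\sqrt n$. The idea of aggregating at dominators is theirs. In our setting the graph is the secret and every message is public, and our lower bound reaches the fractional domination number itself.

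In the selection procedure, an element is charged for privacy only until it is covered. This idea is due to Gupta et al. [8], who used it for set cover with a trusted curator. Comparing an algorithm with the best possible error on nearby inputs follows [1, 10].

## 3 Preliminary

### 3.1 Notations

Graphs are simple and undirected, on a public ordered set $V$ of $n\ge2$ nodes. To *toggle* a pair is to add or delete that edge. Two graphs are *neighboring* if they differ by one toggle. For a vector $x$ and a set $A$, we write $x(A)=\sum_{v\in A}x_v$.

| Symbol | Description |
|---|---|
| $M$, $\mathbf A$ | number of edges, adjacency matrix |
| $d_v$, $T_v$ | degree of $v$, sum of the degrees of its neighbors |
| $d_{\max}$, $d_*$ | largest and second largest degree, with multiplicity |
| $B_t(v)$ | set of nodes within distance $t$ of $v$ |
| $L$ | $\lceil\log_2(n/\delta)\rceil$ |
| $[x]$ | the number $x$ clipped to $[-8L,8L]$ |

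Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. Section 5 also allows $\delta=0$.

### 3.2 Assortativity Coefficient

Let $Q_k=\sum_v d_v^k$, so that $Q_1=2M$. The assortativity coefficient is $r=r_u/r_d\in[-1,1]$, where
$$r_u=\frac{2S}{Q_1}-\Big(\frac{Q_2}{Q_1}\Big)^2,\qquad r_d=\frac{Q_3}{Q_1}-\Big(\frac{Q_2}{Q_1}\Big)^2. \tag{1}$$
The numerator $r_u$ is the assortativity factor of [15].

### 3.3 Decentralized Differential Privacy

**Definition 3.1 (view).** The *$h$-hop view* of $w$ consists of the neighbor lists of the nodes in $B_{h-1}(w)$.

Thus $h=1$ is the local model, and for $h=2$ each user knows all connections of his or her friends. The $h$-hop view determines $B_h(w)$. Breadth-first search gives two further facts.

- **(V1)** If $v\in B_t(w)$, the $(\rho+t)$-hop view of $w$ determines the $\rho$-hop view of $v$.
- **(V2)** Toggling a pair with no endpoint in $B_{h-1}(w)$ does not change the $h$-hop view of $w$.

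**Definition 3.2 (DDP, after [17]).** A protocol with $h$-hop views is a sequence of boundedly many public messages. The history so far determines the next speaker. The law of a user's message depends only on the history and that user's view. The law of a message from the collector, including the final estimate, depends only on the history. The protocol is *$(\varepsilon,\delta)$-DDP* if
$$\Pr_G[\mathcal E]\le e^\varepsilon\Pr_{G'}[\mathcal E]+\delta$$
for all neighboring $G,G'$ and every event $\mathcal E$ about the whole transcript.

Users who keep independent private coins between messages are covered, by conditioning those coins on the history. A *round* is a batch of messages that can be sent simultaneously.

To prove privacy, we fix an ordered neighboring pair $(G,G')$. The *loss* of a stage is the log-ratio of the densities of its messages under $G$ and $G'$, given the history. The stage is *$(\varepsilon,\delta)$-bounded* if, under $G$, its loss exceeds $\varepsilon$ with conditional probability at most $\delta$. These parameters add over stages. A protocol that is $(\varepsilon,\delta)$-bounded for every ordered pair is $(\varepsilon,\delta)$-DDP.

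In a *Laplace release*, each $v$ in a public set publishes $Y_v=f_v(G)+\sigma_v\zeta_v$. Here $\sigma_v>0$ is public, and the $\zeta_v$ are independent with density $\frac12e^{-|x|}$. The loss is at most
$$\sum_v|f_v(G)-f_v(G')|/\sigma_v. \tag{2}$$
Anyone who can compute $f_v$ can recover $\zeta_v=(Y_v-f_v(G))/\sigma_v$. In algorithms and privacy proofs, $\zeta_v$ denotes this function of the graph and the history. For a fixed history, $\|\zeta(G)-\zeta(G')\|_1$ equals (2).

### 3.4 Domination

For $U\subseteq V$, linear programming duality gives
$$\begin{aligned}\gamma_t(U)&:=\min\{x(V):x\ge0,\ x(B_t(v))\ge1\ \ \forall v\in U\}\\&=\max\{y(U):y\ge0\text{ supported on }U,\ y(B_t(w))\le1\ \ \forall w\in V\}.\end{aligned} \tag{3}$$
We write $\gamma_t=\gamma_t(V)$ and $\gamma=\gamma_1$. Note that $\gamma_0=n$ and $\gamma_t\ge1$. For real weights $a$, let
$$\Gamma(a)=\min\{x(V):x\ge0,\ x(B_1(v))\ge a_v^2\ \ \forall v\in V\}.$$
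The parameter that governs $S$ is
$$\Psi=\Gamma(\omega),\qquad \omega_v=1+T_v+P_v,\qquad P_v=d_v\min(d_v,d_*).$$

**Lemma 3.3.** (i) If $W\subseteq U$ and every ball $B_t(w)$ contains at most $K$ nodes of $W$, then $|W|\le K\gamma_t(U)$.

(ii) $n+\sum_v d_v^2\le\Psi\le(1+2d_{\max}^2)^2\gamma$.

*Proof.* For (i), use $y=\mathbf 1_W/K$ in (3). For (ii), the vector $y_v=1/(1+\max_{w\in B_1(v)}d_w)$ satisfies $y(B_1(w))\le1$ for all $w$, and $y_v\omega_v\ge1$ for all $v$. Weak duality gives $\Psi\ge\sum_v y_v\omega_v^2\ge\sum_v(1+T_v)=n+\sum_v d_v^2$. The upper bound holds because $\omega_v\le1+2d_{\max}^2$. ∎

### 3.5 Utility Metrics

The MSE of an estimate $\hat F$ on $G$ is $\mathbb E_G(\hat F-F(G))^2$. No lower bound can hold at a single graph, since a protocol may always output $F(G)$. Our lower bounds therefore concern graphs near $G$. We call $G'$ *$m$-close* to $G$ if it arises from $G$ by toggling a matching of at most $m$ pairs.

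## 4 Schemes

A *$\rho$-local sum with sensitivity $\Delta$*, for $\rho\ge1$, is a statistic $F=\sum_v f_v$ with two properties: $f_v$ is determined by the $\rho$-hop view of $v$, and $\|f(G)-f(G')\|_1\le\Delta$ for all neighboring graphs. For example, $M=\sum_v d_v/2$ has $\rho=\Delta=1$.

The table summarizes the schemes. Each is $(\varepsilon,\delta)$-DDP and unbiased on all graphs, and uses $O(L^2)$ rounds. Privacy is proved in this section. Unbiasedness and accuracy are proved in the Supplementary Material.

| Statistic | View radius | MSE | Theorem |
|---|---|---|---|
| $\rho$-local sum | $\rho+1$ | $\tilde O(\Delta^2\gamma)$ | 4.4 |
| $S$ | $2$ | $\tilde O(\Psi)$ | 4.5 |
| $\rho$-local sum | $\rho+t+t\lceil(3/\alpha)^t\rceil$ | $\tilde O(\Delta^2n^\alpha\gamma_t)$ | 4.6 |

### 4.1 Selecting Centers Privately

Let $U$ be a set of nodes, called *tokens*, which may depend on the private graph. We want a small public set of centers that covers most tokens within distance $t$. Users cannot afford to publish how many uncovered tokens they see, because one edge may change this number for many users. Instead they volunteer at random, at rates that at most double in each step.

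**Algorithm 1: Select$(U,t,b,\delta)$**, for $b\ge1$.

1. Set $p=20L$, $I=p\lceil\log_2n\rceil$, $K_i=4b\cdot2^{(I-i)/p}$ and $C=\emptyset$.
2. For $i=0,\dots,I$:
   - Let $W=\{v\in U:B_t(v)\cap C=\emptyset\}$ be the set of *uncovered* tokens.
   - Each user $w$ computes $c_w=|B_t(w)\cap W|$ and publishes a Poisson variable $Z_{w,i}$ with mean $\lambda_{w,i}=\big((c_w+b)/K_i\big)^p$.
   - Add to $C$ every $w$ with $Z_{w,i}\ge1$.
3. Return $C$.

If membership of $v$ in $U$ is determined by the history and the $t$-hop view of $v$, then $2t$-hop views suffice by (V1). Since $K_0\ge2(n+b)$ and $c_w$ never increases,
$$\lambda_{w,0}\le2^{-p},\qquad \lambda_{w,i+1}\le2\lambda_{w,i}. \tag{4}$$
Put $b^*(s,\varepsilon,\delta)=1600s^2L^2/\varepsilon$. In Select and in $b^*$, the number $L$ is computed from the argument $\delta$.

**Lemma 4.1.** Let $U,U'$ be the token sets in $G,G'$. Suppose there is a set $X$ of at most $s$ nodes, $s\ge1$, such that every $v\notin X$ either lies in neither token set, or lies in both and has the same ball $B_t(v)$ in both graphs. If $b\ge b^*(s,\varepsilon,\delta)$, then Select is $(\varepsilon,\delta)$-bounded.

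*Proof.* Primes refer to $G'$ with the same history. A token $v$ contributes to $c_w$ exactly when $w\in B_t(v)$ and $B_t(v)\cap C=\emptyset$. Hence $|c_w-c'_w|\le s$, and
$$|\ln(\lambda_{w,i}/\lambda'_{w,i})|\le\vartheta:=ps/b\le1.$$
The loss of a message $Z$ with means $\lambda,\lambda'$ is $Z\ln(\lambda/\lambda')+\lambda'-\lambda\le\vartheta(Z+2\lambda)$.

Let $\mathcal A$ consist of the $t$-balls around the nodes of $X$, in both graphs. It has at most $2\min(s,n)$ members. Call $A\in\mathcal A$ *open* while $A\cap C=\emptyset$. If $w$ lies in no open set, then $c_w=c'_w$ and its message has zero loss.

Let $H_{A,i}=\sum_{w\in A}\lambda_{w,i}$, and let $\tau$ be the last step at whose start $A$ is open. Put $H_A=\sum_{i\le\tau}H_{A,i}$ and $Z_A=\sum_{i\le\tau}\sum_{w\in A}Z_{w,i}$. The total loss is at most $\vartheta\sum_{A\in\mathcal A}(Z_A+2H_A)$.

Under $G$, the process $\exp(\sum_{j<i}H_{A,j})\,\mathbf 1[A\text{ is open at the start of step }i]$ is a martingale with mean one. By the maximal inequality, $\sum_{j<\tau}H_{A,j}\le3L$ except with probability $e^{-3L}$. In that case (4) gives $H_{A,\tau}\le6L$, so $H_A\le9L$.

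Also $\mathbb E\exp(Z_A-(e-1)H_A)=1$, so $Z_A\le(e-1)H_A+3L$ except with probability $e^{-3L}$. Together these give $Z_A+2H_A\le39L$.

The total loss is therefore at most $78s\vartheta L=1560s^2L^2/b\le\varepsilon$, except with probability $4ne^{-3L}\le\delta$. ∎

**Lemma 4.2.** Let $W$ be the set of tokens left uncovered by Select. With probability at least $1-\delta$, every $t$-ball contains at most $8b$ nodes of $W$. Moreover,
$$\mathbb E|W|\le8b\,\gamma_t(U)+n^{-18},\qquad \mathbb E|C|\le O(L^2)\big(\min\{\gamma_t(U),|U|/b\}+n^{-18}\big).$$

### 4.2 Cancelling Noise with One Extra Hop

Consider an earlier Laplace release by all users, in which $f_v$ is determined by the history and the $\rho$-hop view of $v$, and (2) is always at most $1$. Let each $v$ have a weight $a_v$ determined by the history and its neighbor list. Let $\bar a>0$ be a public bound on all $|a_v|$. The next algorithm estimates $\sum_v a_v\zeta_v$.

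**Algorithm 2: Cancel$(a,\bar a,\zeta)$**, with budget $(\varepsilon,\delta)$.

1. Set $J=\lceil4\log_2n\rceil$. For $k=0,\dots,J-1$ in parallel:
   - Let $U_k=\{v:\bar a2^{-k-1}<|a_v|\le\bar a2^{-k}\}$.
   - Run $C_k\leftarrow\text{Select}\big(U_k,1,b^*(2,\tfrac{\varepsilon}{2J},\tfrac\delta J),\tfrac\delta J\big)$.
   - Assign each covered $v\in U_k$ to the first center in $B_1(v)\cap C_k$.
   - Each $c\in C_k$ publishes the sum of $a_v[\zeta_v]$ over the tokens assigned to it, plus Laplace noise of scale $66JL\bar a2^{-k}/\varepsilon$.
2. Return the sum $\hat Z$ of all the centers' reports.

The sets $U_k$ and the assignment are never published. By (V1), each center can work out its own tokens from its view.

**Lemma 4.3.** Cancel uses $(\rho+1)$-hop views and is $(\varepsilon,\delta)$-bounded. If $\zeta$ is independent of $(a,\bar a)$, then conditionally on $(a,\bar a)$ the error $\hat Z-\sum_v a_v\zeta_v$ has mean zero and second moment $\tilde O(\Gamma(a)+\bar a^2n^{-7})$.

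*Proof of privacy.* Toggle $uv$. Every other node keeps its weight, its class and its $1$-ball. So Lemma 4.1 applies to each selection with $X=\{u,v\}$.

Those other nodes also keep their centers. In class $k$ they change the vector of center sums by at most $\bar a2^{-k}\|\zeta(G)-\zeta(G')\|_1\le\bar a2^{-k}$ in $\ell_1$. Each of $u$ and $v$ changes it by at most $16L\bar a2^{-k}$. The total is at most $33L\bar a2^{-k}$, so the reports have loss at most $\varepsilon/(2J)$. Summing over the $J$ classes proves the claim. ∎

**Theorem 4.4.** Every $\rho$-local sum with sensitivity $\Delta$ has an $(\varepsilon,\delta)$-DDP protocol with $(\rho+1)$-hop views and $O(L^2)$ rounds that, on every graph, is unbiased and has MSE $\tilde O(\Delta^2\gamma)$. In particular, two-hop views give MSE $\tilde O(\gamma)$ for $M$.

*Proof.* Publish $Y_v=f_v+\sigma\zeta_v$ with $\sigma=2\Delta/\varepsilon$. Run Cancel with $a_v=\bar a=\sigma$ and budget $(\varepsilon/2,\delta)$, and output $\sum_vY_v-\hat Z$. Since $\Gamma(a)=\sigma^2\gamma$, Lemma 4.3 gives the result. ∎

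### 4.3 Computing Assortativity from Two-Hop Views

The sum $S=\frac12\sum_v d_vT_v$ is $2$-local, so Theorem 4.4 would need three hops. It would also charge every node for the largest sensitivity. We avoid both costs by using two independent noisy degree vectors $\tilde d=d+\sigma\zeta$ and $\tilde d'=d+\sigma\zeta'$. They satisfy
$$2S=\tilde d^{\top}\mathbf A\tilde d'-\sigma\zeta^{\top}\mathbf A\tilde d'-\sigma\zeta'^{\top}\mathbf A\tilde d+\sigma^2\zeta^{\top}\mathbf A\zeta'. \tag{5}$$
Once $\tilde d$ and $\tilde d'$ are public, the first three terms are sums of one-hop quantities. The last term is small enough to ignore.

**Algorithm 3: Assort.** Let $\varepsilon_0=\varepsilon/6$ and $\sigma=2/\varepsilon_0$.

1. Each $v$ publishes $\tilde d_v=d_v+\sigma\zeta_v$ and $\tilde d'_v=d_v+\sigma\zeta'_v$.
2. Let $m_v=1+|\tilde d_v|+|\tilde d'_v|$, and let $m_*$ be the second largest of these numbers. Order the nodes by increasing $m_v$, breaking ties by label, and write $\prec$ for this order. Set $\sigma_v=m_v\min(m_v,m_*)/\varepsilon_0$.
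3. Each $v$ publishes $Y_v=g_v+\sigma_v\zeta''_v$, where $g_v=\sum_{u\prec v:\,uv\in E}(\tilde d_u\tilde d'_v+\tilde d_v\tilde d'_u)$.
4. With budget $(\varepsilon_0,\delta/3)$ each, run
   - $\hat Z_1\leftarrow\text{Cancel}\big((\sigma_v)_v,\ \max_v\sigma_v,\ \zeta''\big)$,
   - $\hat Z_2\leftarrow\text{Cancel}\big(\sigma\mathbf A\tilde d',\ \sigma n(1+\|\tilde d'\|_\infty),\ \zeta\big)$,
   - $\hat Z_3\leftarrow\text{Cancel}\big(\sigma\mathbf A\tilde d,\ \sigma n(1+\|\tilde d\|_\infty),\ \zeta'\big)$.
5. Return $\hat S=\frac12\big(\sum_vY_v-\hat Z_1-\hat Z_2-\hat Z_3\big)$.

**Theorem 4.5.** Assort is $(\varepsilon,\delta)$-DDP and uses two-hop views and $O(L^2)$ rounds. On every graph, $\hat S$ is unbiased and has MSE $\tilde O(\Psi)$.

*Proof of privacy.* Each release in step 1 has loss at most $2/\sigma=\varepsilon_0$. In step 3, toggling $uv$ with $u\prec v$ changes only $g_v$, by at most $m_um_v\le\varepsilon_0\sigma_v$. In step 4, the released values and the weights are determined by the history and single neighbor lists, so Lemma 4.3 applies with $\rho=1$. The six stages add up to $(\varepsilon,\delta)$. ∎

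### 4.4 Using Wider Views

Running Select at distance $t>1$ on all nodes does not work directly, because one edge may lie on the routes of very many tokens. We therefore increase the distance one step at a time.

After the selection at distance $j-1$, every $(j-1)$-ball contains few uncovered tokens. An edge can then affect the $j$-balls of only those few, which makes the selection at distance $j$ private. The centers add noise of their own, and that noise is cancelled recursively.

Fix $t\ge1$ and $\alpha\in(0,1)$, and let $\theta=\alpha/3$. Put $R_0=1$ and $R_j=n^{\theta^{t-j+1}}$ for $1\le j\le t$. Then $R_t=n^\theta$ and $R_{j-1}\le R_j^\theta$.

Recursive calls are indexed by words $x=j_1\cdots j_k$ over $\{1,\dots,t\}$. Let $n_x=n/(R_{j_1}\cdots R_{j_k})$, and call $x$ *final* if $n_x\le R_t$. Every call that occurs has $n_x\ge1$. So the depth is at most $\theta^{-t}$, and the number of calls is at most a constant $\Pi=\Pi(t,\alpha)$. Set
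$$\varepsilon'=\frac{\varepsilon}{2t\Pi},\quad \delta'=\frac{\delta}{2t\Pi},\quad b_0=1,\quad s_j=16jb_{j-1},\quad b_j=\max\{R_j,\ b^*(s_j,\varepsilon',\delta')\}.$$
The $b_j$ are increasing. Since $R_{j-1}^2\le R_j$, induction gives $b_j=\tilde O(R_j)$.

**Algorithm 4: Wide$(x,A_x,z,\Delta_x)$**, for a public set $A_x$ and private values $(z_v)_{v\in A_x}$. The first call has the empty word, $A_x=V$, $z=f$ and $\Delta_x=\Delta$.

1. Each $v\in A_x$ publishes $Y_v=z_v+\sigma_x\zeta_v$, where $\sigma_x=\Delta_x/\varepsilon'$.
2. If $x$ is final, return $\sum_vY_v$.
3. Set $U_0=A_x$. For $j=1,\dots,t$:
   - Run $C_j\leftarrow\text{Select}(U_{j-1},j,b_j,\delta')$, and let $U_j$ be the set of tokens left uncovered.
   - Assign each $v\in U_{j-1}\setminus U_j$ to the first center in $B_j(v)\cap C_j$.
   - For $c\in C_j$, let $z_c^{(j)}$ be the sum of $\sigma_x[\zeta_v]$ over the tokens just assigned to $c$.
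4. Return $\sum_vY_v-\sum_{j=1}^t\text{Wide}\big(xj,\ C_j,\ z^{(j)},\ 17Ls_j\sigma_x\big)$.

**Theorem 4.6.** Fix $t\ge1$ and $\alpha\in(0,1)$. For every $\rho$-local sum with sensitivity $\Delta$, Wide is $(\varepsilon,\delta)$-DDP and uses views of radius $\rho+t+t\lceil(3/\alpha)^t\rceil$ and $O(L^2)$ rounds. On every graph it is unbiased and has MSE $\tilde O(\Delta^2n^\alpha\gamma_t)$. The hidden constants and exponents depend on $t$ and $\alpha$.

*Proof of locality and privacy.* The membership of $v$ in $U_j$ and its assignment are determined by its $t$-hop view and the history. By (V1) and induction, values at depth $k$ are determined by views of radius $\max(\rho,t)+kt$, and selections need radius $2t$. This gives the stated radius.

Let $G'$ arise from $G$ by toggling $uv$. Call a history *good* if every completed selection, at its distance $j$, has left at most $8b_j$ uncovered tokens in each $j$-ball of $G$. By Lemma 4.2, the history under $G$ stays good except with probability $t\Pi\delta'$.

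We claim that on good histories every call satisfies $\|z(G)-z(G')\|_1\le\Delta_x$, and every selection is $(\varepsilon',\delta')$-bounded. The first call satisfies the inequality by assumption. Within a call that satisfies it, define, in $G$,
$$X_0=\emptyset,\qquad X_j=X_{j-1}\cup\big(U_{j-1}\cap(B_{j-1}(u)\cup B_{j-1}(v))\big).$$
Goodness gives $|X_j|\le\sum_{i\le j}16b_{i-1}\le s_j$.

We check by induction on $j$ that a node $w\notin X_j$ has the same membership in $U_j$ in both graphs. Since $w\notin X_{j-1}$, it has the same membership in $U_{j-1}$. If it is a member, then $u,v\notin B_{j-1}(w)$, so by (V2) its $j$-ball is the same in both graphs. Its assignment and its membership in $U_j$ are then the same as well.

This also verifies the hypothesis of Lemma 4.1 for the $j$th selection, with $X=X_j$. Furthermore,
$$\|z^{(j)}(G)-z^{(j)}(G')\|_1\le\Delta_x+16L\sigma_x|X_j|\le17Ls_j\sigma_x,$$
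which proves the claim for the next calls.

Each release in step 1 thus has loss at most $\varepsilon'$. The total loss is at most $(t+1)\Pi\varepsilon'\le\varepsilon$, except with probability $2t\Pi\delta'=\delta$. ∎

A graph of diameter at most $t$ has $\gamma_t=1$, so its edges are counted with MSE $\tilde O(n^\alpha)$. Both schemes extend to the coefficient.

**Corollary 4.7.** There is an $(\varepsilon,\delta)$-DDP protocol with two-hop views and $O(L^2)$ rounds such that, on every graph with $M\ge1$, with probability at least $0.9$,
$$|\hat r_u-r_u|=\tilde O\Big(\frac{d_{\max}^2\sqrt\gamma}{M}\Big),\qquad\text{and if }r_d>0,\quad|\hat r-r|=\tilde O\Big(\frac{d_{\max}^2\sqrt\gamma}{M\,r_d}\Big).$$
With views of the radius in Theorem 4.6 for $\rho=2$, the same holds with $n^\alpha\gamma_t$ in place of $\gamma$.

## 5 Lower Bounds

Let $\kappa_h=2$ for $h\le2$, and $\kappa_h=(2+\log_2n)^{h-1}$ for $h\ge3$.

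**Theorem 5.1.** There is an absolute constant $c>0$ such that the following holds for $\varepsilon\le1$, $0\le\delta\le1/(400n)$, every graph $G$, and every $(\varepsilon,\delta)$-DDP protocol with $h$-hop views and any number of rounds. All graph parameters are those of $G$.

(a) If the protocol estimates $M$, its MSE is at least $c\,\gamma_{h-1}/\kappa_h$ on some graph that is $\sqrt{\gamma_{h-1}}$-close to $G$.

(b) If $h=2$ and the protocol estimates $S$, its MSE is at least $c\,\Psi/\log_2n$ on some graph that is $\sqrt\gamma$-close to $G$.

The protocol may be designed with full knowledge of $G$. Around every graph, then, one-hop edge counting has MSE $\Omega(n)$ and two-hop edge counting has MSE $\Omega(\gamma)$.

For wider views, consider graphs with $\gamma_t=n^{\mu_t+o(1)}$ for each $t$, with $\varepsilon$ fixed and $\delta$ inverse-polynomial. As the radius grows, the exponents in Theorems 4.6 and 5.1(a) both tend to $\lim_t\mu_t$.

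The proof is in the spirit of the Cramér–Rao inequality. We split the variance of the estimate among the users. A toggle can move the mean only through the shares of the users who see it.

**Lemma 5.2.** Let $X\in[0,1]$ be a function of the transcript of an $(\varepsilon,\delta)$-DDP protocol, and let $H$ be a graph. Let $H'$ be a random graph that equals or neighbors $H$. Suppose each user's view differs between $H$ and $H'$ with probability at most $\beta$. Then, averaging over $H'$,
$$\mathbb E\big[\mathbb E_{H'}X\big]-\mathbb E_HX\le2\varepsilon\sqrt{\beta\operatorname{Var}_HX}+6\delta^{2/3}.$$

*Proof.* Pad the protocol to a fixed length $N$. For each history of $i$ messages, let $X_i$ be the expectation of $X$ when the protocol is continued from that history on $H$. Then $X_0=\mathbb E_HX$ and $X_N=X$. Put $D_i=X_i-X_{i-1}$ and
$$\pi_w=\mathbb E_H\sum_iD_i^2\,\mathbf 1[w\text{ sends message }i].$$
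Martingale increments are orthogonal, so $\pi(V)\le\operatorname{Var}_HX\le\frac14$.

Fix $H'$, and let $A$ be the set of users whose views differ. Let $\Xi_i$ be the sum of the $D_j$ with $j\le i$ whose speaker is in $A$. Under $H$, the process $\Xi$ is a martingale with $\mathbb E_H\Xi_N^2=\pi(A)$. Under $H'$, the process $X_i-\Xi_i$ is a martingale, because speakers outside $A$ behave as they do on $H$.

Let $\Lambda\ge1$. Let $\tau$ be the first $i$ with $|\Xi_i|>\Lambda$, or $N$ if there is none. Then $|\Xi_\tau|\le\Lambda+1$, and optional stopping gives
$$\mathbb E_H\Xi_\tau=0,\qquad \mathbb E_{H'}X_\tau-\mathbb E_HX=\mathbb E_{H'}\Xi_\tau.$$
Apply the privacy inequality to the positive and negative parts of $\Xi_\tau$, which have equal means under $H$. This gives
$$\mathbb E_{H'}\Xi_\tau\le\frac{e^\varepsilon-e^{-\varepsilon}}2\,\mathbb E_H|\Xi_\tau|+2\delta(\Lambda+1)\le2\varepsilon\sqrt{\pi(A)}+4\delta\Lambda.$$
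By privacy and Doob's inequality,
$$\mathbb E_{H'}(X-X_\tau)\le\Pr_{H'}\big[\max_i|\Xi_i|>\Lambda\big]\le\frac{e^\varepsilon}{4\Lambda^2}+\delta.$$
Take $\Lambda=\delta^{-1/3}$, or let $\Lambda\to\infty$ if $\delta=0$. Then $\mathbb E_{H'}X-\mathbb E_HX\le2\varepsilon\sqrt{\pi(A)}+6\delta^{2/3}$. The average of $\pi(A)$ over $H'$ is at most $\beta\,\pi(V)$, so Jensen's inequality finishes the proof. ∎

We next apply this bound along a sequence of random toggles. Added edges enlarge the views, and this growth has to be controlled.

**Lemma 5.3.** Let $\varepsilon,\delta$ be as in Theorem 5.1, and let $k\ge10^4$ and $g>0$. Let $\nu$ be a distribution on $V$ with $\nu(B_{h-1}(w))\le1/k$ in $G$ for all $w$. Let $\mathcal P$ be a set of pairs such that

- two independent samples from $\nu$ form a pair in $\mathcal P$ with probability at least $1/3$, and
- toggling any matching of $j$ pairs from $\mathcal P$ in $G$ raises a statistic $F$ by at least $jg$.

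Then every $(\varepsilon,\delta)$-DDP estimate of $F$ from $h$-hop views has MSE $\Omega(g^2k/\kappa_h)$ on some graph obtained from $G$ by toggling a matching of at most $\sqrt k$ pairs from $\mathcal P$.

*Proof.* Every atom of $\nu$ is at most $1/k$, so $k\le n$. Let $m=\lfloor\sqrt k\rfloor$ and $q=\lceil\log_2n\rceil$, and set $G_0=G$. In step $j=1,\dots,m$, sample $u_j,v_j$ independently from $\nu$. Obtain $G_j$ by toggling $u_jv_j$ if three conditions hold:

1. the pair is in $\mathcal P$;
2. neither node is an endpoint of an earlier toggle;
3. after the toggle, every $(h-1)$-ball of $G$ contains at most $q$ toggled endpoints.

Otherwise let $G_j=G_{j-1}$.

Condition 2 fails with probability at most $4m/k\le0.04$. Condition 3 fails only if some ball contains $q+1$ of the $2m$ samples, which has probability at most $n(2m/k)^{q+1}\le0.02$. So each step toggles a pair with probability at least $1/4$.

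In every $G_j$, each $(h-1)$-ball has $\nu$-mass at most $\kappa_h/k$. For $h\le2$ this holds because the ball gains at most one node. For $h\ge3$, a path of length $h-1$ uses at most $h-1$ new edges, and each $(h-1)$-ball of $G$ contains at most $q$ endpoints of new edges. The new ball is therefore covered by $(q+1)^{h-1}$ such balls of $G$. By (V2), Lemma 5.2 applies to each step, conditionally on $G_{j-1}$, with $\beta=2\kappa_h/k$.

Let $\eta^2$ be the largest MSE over the graphs that the process can reach. Let $X$ and $\varphi(H)$ be $\hat F-F(G)$ and $F(H)-F(G)$, both clipped to $[0,mg]$. For every reachable $H$ we have $\operatorname{Var}_HX\le\eta^2$ and $|\mathbb E_HX-\varphi(H)|\le\eta$. Also $\varphi(G)=0$ and $\mathbb E\varphi(G_m)\ge mg/4$.

Summing Lemma 5.2 for $X/(mg)$ over the $m$ steps gives
$$\frac{mg}4\le2\eta+2\varepsilon m\eta\sqrt{2\kappa_h/k}+6\delta^{2/3}m^2g\le5\eta\sqrt{\kappa_h}+\frac{mg}8.$$
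The last step uses $m\le\sqrt k\le\sqrt n$ and $\delta\le1/(400n)$. Hence $\eta\ge mg/(40\sqrt{\kappa_h})$. ∎

*Proof of Theorem 5.1.* First suppose that a single toggle changes $F$ by at least $g$. Clip the estimate to the interval between the two values of $F$ and apply Lemma 5.2 with $\beta=1$. This shows that the MSE is at least $g^2/25$ on one of the two graphs. We call this the *one-toggle bound*.

(a) Let $k=\gamma_{h-1}$. If $k<10^4$, the one-toggle bound suffices. Otherwise let $\nu=y/k$ for an optimal $y$ in (3). Two samples coincide with probability at most $1/k$, so either the non-edges or the edges have probability at least $1/3$. Apply Lemma 5.3 with $g=1$, to $F=M$ in the first case and to $F=-M$ in the second.

(b) Adding a missing edge $uv$ raises $S$ by
$$(d_u+1)(d_v+1)+T_u+T_v, \tag{6}$$
and deleting an edge $uv$ lowers it by $d_ud_v+(T_u-d_v)+(T_v-d_u)$. Either change is at least $\max(1,T_v,d_ud_v)$. Given $v$, take $u\ne v$ of largest degree. Toggling $uv$ then changes $S$ by at least $\max(1,T_v,P_v)$.

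Consider the following $O(\log n)$ classes $U$, each with a value $g$:

- the class $V$, with $g=1$;
- the classes $\{v:g\le T_v<2g\}$, for $g=1,2,4,\dots$;
- the classes $\{v:g\le P_v<2g\}$, for $g=1,2,4,\dots$.

Every $v$ lies in a class with $\omega_v\le5g$. Adding scaled fractional covers of the classes gives $\Psi\le25\sum g^2\gamma_1(U)$. So some class has $g^2k=\Omega(\Psi/\log_2n)$, where $k=\gamma_1(U)\le\gamma$.

If $k<10^4$, use the one-toggle bound at a node of $U$. Otherwise let $\nu=y/k$ for an optimal $y$ in (3), and let $\mathcal P$ be the set of non-edges inside $U$. Two samples are equal or adjacent with probability at most $1/k$.

For a pair in $\mathcal P$, the quantity (6) is at least $g$. For the third kind of class, this holds because $d_u^2,d_v^2\ge g$. Adding other edges can only increase (6). Lemma 5.3 now gives MSE $\Omega(g^2k)$. ∎

*Remark.* For $h=2$, the graph $G'$ found in the proof has parameters at most a constant times those of $G$. Putting unit weight on the toggled endpoints shows that $\gamma(G')\le3\gamma(G)$.

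In (b), $G'$ arises by adding a matching or deleting one edge. After an addition, $\omega'_v\le4\omega_v+d_u$, where $u$ is the new partner of $v$, if there is one. Multiply an optimal cover by $32$ and add weight $2d_u^2$ at each matched $u$. Lemma 3.3(ii) then gives $\Psi(G')\le34\Psi(G)$. After deleting $uv$, adding weights $\omega_u^2$ at $u$ and $\omega_v^2$ at $v$ gives $\Psi(G')\le3\Psi(G)$.

## 6 Discussion

The results also show when a broader view does not help. If the maximum degree is bounded, then $\gamma_t=\Omega(n)$ for every fixed $t$, and constant-radius views improve edge counting by at most logarithmic factors. The gains come from large degrees, hubs and short distances.

Several limitations remain. The protocols need $\delta>0$ and $O(L^2)$ rounds, and we do not know whether either is necessary. Their dependence on $\varepsilon$ is not shown to be optimal. The logarithmic factors are large, so the results are asymptotic, and we report no experiments.

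Optimality is proved for $M$ and $S$. It is not claimed for the ratio $r$, whose terms can cancel on particular graphs. Finally, for a fixed radius $h\ge3$, our upper and lower bounds involve different domination distances, and the exact rate is open.

## 7 Conclusion

With two-hop views and interaction, friends can cancel one another's privacy noise in public. For fixed $\varepsilon\le1$ and inverse-polynomial $\delta\le1/(400n)$, the MSE that remains is, up to logarithmic factors, the fractional domination number for the edge count and a weighted domination number for the assortativity sum. No protocol does better throughout a small neighborhood of any graph. Wider views of constant radius reach domination at any fixed distance, at the cost of a factor $n^\alpha$.

## Supplementary Material

We use $\mathbb E\zeta^2=2$ and $\mathbb E(\zeta-[\zeta])^2=2e^{-8L}\le2n^{-8}$ for a standard Laplace variable $\zeta$.

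### Proof of Lemma 4.2

Note that $2^{-p}\le(\delta/n)^{20}$. Let $W_i$ be the uncovered set at the start of step $i$.

A user with $c_w>2K_i$ at step $i$ has $\lambda_{w,i}\ge2^p$. That user joins $C$, which makes $c_w=0$, except with probability $e^{-2^p}\le2^{-p}$. Therefore
$$\Pr[\text{some }c_w>2K_i\text{ after step }i]\le n2^{-p}. \tag{A.1}$$
Since $2K_I=8b$, this proves the first claim. With Lemma 3.3(i), it also proves the bound on $\mathbb E|W|$.

For the centers, $\mathbb E|C|\le\sum_i\mathbb E\sum_w\lambda_{w,i}$. Step $0$ contributes at most $n2^{-p}$. Let $i\ge1$. If $c_w<K_i/4$, then $c_w+b\le K_i/2$ and $\lambda_{w,i}\le2^{-p}$. Write $H_{v,i}=\sum_{w\in B_t(v)}\lambda_{w,i}$. Then
$$\sum_w\lambda_{w,i}\le n2^{-p}+\frac4{K_i}\sum_wc_w\lambda_{w,i}=n2^{-p}+\frac4{K_i}\sum_{v\in W_i}H_{v,i}.$$
A token $v\in W_{i-1}$ stays uncovered through step $i-1$ with conditional probability $e^{-H_{v,i-1}}$, and $H_{v,i}\le2H_{v,i-1}$ by (4). Since $2xe^{-x}\le1$,
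$$\mathbb E\sum_w\lambda_{w,i}\le n2^{-p}+\frac4{K_i}\,\mathbb E|W_{i-1}|. \tag{A.2}$$

The last term is at most $|U|/b$, because $K_i\ge4b$. For a second bound, observe that every $t$-ball contains at most $4K_i$ nodes of $W_{i-1}$, except with probability $n2^{-p}$. For $i\ge2$ this follows from (A.1) at step $i-2$, and for $i=1$ from $n\le4K_1$. By Lemma 3.3(i), the last term of (A.2) is then at most $16\gamma_t(U)+n^22^{-p}$.

Summing over the $I+1=O(L^2)$ steps completes the proof. ∎

### Proof of Lemma 4.3 (accuracy)

Condition on $(a,\bar a)$. The selections and assignments do not use $\zeta$, so they are independent of it. We have
$$\sum_va_v\zeta_v-\hat Z=\sum_{v\text{ assigned}}a_v(\zeta_v-[\zeta_v])+\sum_{v\text{ unassigned}}a_v\zeta_v-(\text{noise of the centers}).$$
Given the selections, the terms are independent and symmetric, so the mean is zero.

The first sum has variance at most $2\bar a^2n^{-7}$. A node in no class has $|a_v|\le\bar an^{-4}$, so such nodes contribute at most $2\bar a^2n^{-7}$ in total.

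By Lemma 4.2, the expected number of uncovered tokens and centers in class $k$ is $\tilde O(\gamma_1(U_k)+n^{-18})$. Each contributes variance $\tilde O(\bar a^24^{-k})$.

Finally, a feasible vector for $\Gamma(a)$, divided by $\bar a^24^{-k-1}$, is feasible for $\gamma_1(U_k)$. Hence $\bar a^24^{-k}\gamma_1(U_k)\le4\Gamma(a)$. Summing over the $J$ classes gives the bound. ∎

### Proof of Theorem 4.5 (accuracy)

We have $\sum_vg_v=\tilde d^\top\mathbf A\tilde d'$. By (5),
$$2(\hat S-S)=\Big(\sum_v\sigma_v\zeta''_v-\hat Z_1\Big)+\big(\sigma\zeta^\top\mathbf A\tilde d'-\hat Z_2\big)+\big(\sigma\zeta'^\top\mathbf A\tilde d-\hat Z_3\big)-\sigma^2\zeta^\top\mathbf A\zeta'.$$
In each call to Cancel, the noise vector is independent of the weights and of their public bound. So the first three terms have mean zero by Lemma 4.3. The last term has mean zero and second moment $8\sigma^4M$, which is $\tilde O(\Psi)$ by Lemma 3.3(ii).

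Let $R=1+\sigma\max_v(|\zeta_v|+|\zeta'_v|)$, so that $\mathbb ER^4=\tilde O(1)$. Then $m_v\le2d_v+R$ and $m_*\le2d_*+R$. Using $d_v\le T_v$, we obtain
$$\varepsilon_0\sigma_v\le4R^2\omega_v,\qquad |(\mathbf A\tilde d)_v|\le R\,\omega_v,\qquad |(\mathbf A\tilde d')_v|\le R\,\omega_v.$$
In all three calls, therefore, $\Gamma(a)=O(R^4\Psi/\varepsilon^2)$ and $\bar a=O(R^2n^2/\varepsilon)$. Since $\Psi\ge1$, Lemma 4.3 shows that each of the first three terms has second moment $\tilde O(\Psi)$. The triangle inequality in $L^2$ completes the proof. ∎

### Proof of Theorem 4.6 (accuracy)

For a final call, let $e_x=\sigma_x\sum_{v\in A_x}\zeta_v$. For any other call, let
$$e_x=\sigma_x\sum_{v\in U_t}\zeta_v+\sigma_x\sum_{v\in A_x\setminus U_t}(\zeta_v-[\zeta_v]).$$
The error of a call, as an estimate of $\sum_{v\in A_x}z_v$, equals $e_x$ minus the errors of the calls it makes. So the total error is a signed sum of at most $\Pi$ terms $e_x$. No selection uses any Laplace noise, so every $e_x$ has mean zero.

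The scales $\sigma_x$ are deterministic. Passing from $x$ to $xj$ multiplies the scale by $17Ls_j/\varepsilon'=\tilde O(R_{j-1})\le\tilde O(R_j^\theta)$. The depth is constant, and the product of the $R_j$ along a word is at most $n$. Hence $\sigma_x=\tilde O(\Delta n^\theta)$.

For a non-final call, Lemma 4.2 gives $\mathbb E|U_t|=\tilde O(R_t\gamma_t)$. So $\mathbb Ee_x^2=\tilde O(\sigma_x^2n^\theta\gamma_t)$.

Lemma 4.2 also gives $\mathbb E|A_{xj}|=\tilde O(\mathbb E|A_x|/R_j+1)$. Since $n_x\ge1$, induction yields $\mathbb E|A_x|=\tilde O(n_x)$. A final call has $n_x\le n^\theta$, so $\mathbb Ee_x^2=\tilde O(\sigma_x^2n^\theta)$.

The MSE is therefore $\tilde O(\Delta^2n^{3\theta}\gamma_t)=\tilde O(\Delta^2n^\alpha\gamma_t)$. ∎

### Proof of Corollary 4.7

Split the budget into five equal parts. With the first, publish noisy degrees. Adding $O(L/\varepsilon)$ to their maximum yields a public integer $D\ge1$ that satisfies $d_{\max}\le D=\tilde O(d_{\max})$ with probability at least $0.99$.

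Let $\chi(d)=\max(0,\min(d,2D-d))$. On all graphs, $\sum_v\chi(d_v)^k$ is a $1$-local sum with sensitivity $2kD^{k-1}$. It equals $Q_k$ when $d_{\max}\le D$. Estimate it for $k=1,2,3$ by Theorem 4.4, and estimate $S$ by Theorem 4.5.

By Chebyshev's inequality and Lemma 3.3(ii), there is $\xi=\tilde O(\sqrt\gamma)$ such that, with overall probability at least $0.9$, the bounds on $D$ hold, each $Q_k$ has error at most $\xi D^{k-1}$, and $S$ has error at most $\xi D^2$.

We use one fact about ratios. Suppose $y>0$ and $|x/y|\le K$. Then $\hat x/\hat y$, clipped to $[-K,K]$ and set to $0$ if $\hat y=0$, lies within
$$4\big(|\hat x-x|+K|\hat y-y|\big)/y$$
of $x/y$. If $|\hat y-y|>y/2$, this bound is at least $2K$. Otherwise it follows from $\hat x/\hat y-x/y=\big((\hat x-x)-(x/y)(\hat y-y)\big)/\hat y$.

Apply this fact to $Q_2/Q_1$ with $K=D$, and to $Q_3/Q_1$ and $2S/Q_1$ with $K=D^2$. By (1), both $r_u$ and $r_d$ are then estimated within $O(\xi D^2/M)$. One more application, to $r_u/r_d$ with $K=1$, gives the bound for $r$.

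For wider views, use Theorem 4.6 for all four sums, taking $f_v=\frac12\sum_{u:\,uv\in E}\chi(d_u)\chi(d_v)$ for $S$. This sum is $2$-local and equals $S$ when $d_{\max}\le D$. A toggle changes the term of its own edge by at most $D^2$. At each endpoint it changes at most $2D$ other edge terms, by at most $D$ each. So the sensitivity is at most $5D^2$, and the same argument applies with $\xi=\tilde O(\sqrt{n^\alpha\gamma_t})$. ∎
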